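# Algebra of learnable observables in gapped quantum codes: From noisy local measurements to Tannakian anyons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logical observable is learnable if its expectation value in any code state can be estimated from a number of measurement records that stays bounded as the system grows. We prove that learnability is closed under multiplication for the ground space of every uniformly gapped Hamiltonian with bounded-degree local interactions. If two observables are learnable from an informationally complete single-site measurement with readout noise, their product is learnable at any strictly smaller noise rate. The observables need not commute, and no Nishimori condition, stabilizer structure or translation invariance is required. We then consider gapped topological orders whose punctured ground spaces have the standard anyonic description. We call an anyon learnable if a string operator carrying it can be estimated at a cost independent of its length and of the number of punctures. For every finite-outcome single-site measurement with nonzero readout noise, the learnable anyons generate the representation category of a finite group. They are therefore mutually transparent bosons of integer quantum dimension. In particular, no nontrivial anyon of the doubled Fibonacci model is learnable.

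## 1 Introduction

A topological code hides its logical information from each small group of qudits [1,2]. Noisy measurements of all the qudits can nevertheless reveal part of it, and the part revealed changes at sharp learning transitions [3–5]. One would like to know which collections of observables can be revealed together.

Ebisu and Honda [6] found a constraint of this kind. They considered commuting Gaussian measurements whose strength is matched to a deformation of the wavefunction. On this higher Nishimori manifold, learning correlators equal the correlators of a clean classical ferromagnet. Correlation inequalities then show that the product of two learnable observables is learnable. They obtained similar bounds for the electric charges of quantum doubles under a further positivity condition. They asked what remains true for general measurement protocols, for magnetic and dyonic excitations, and for categorical symmetries.

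These settings generally have no classical spin model to work with. Nor does the conclusion follow from information theory alone. Perfectly recoverable observables form an algebra [7], but a noisy record might reveal $A$ in half of the runs, $B$ in the other half, and $AB$ in none. Rigorous results for non-Abelian codes establish recoverability at weak noise [8]. At stronger noise, fusion constraints have been studied for particular channels and decoders [9,10].

In this work, we show that a spectral gap is enough to force the hierarchy. Theorem 1 applies to any gapped Hamiltonian with bounded-degree local interactions and any informationally complete single-site readout. It converts estimators for $A$ and $B$ into an estimator for $AB$ at any strictly smaller noise rate, with a cost independent of the system size. The learning thresholds therefore satisfy

$$\lambda_c(AB)\le\max\{\lambda_c(A),\lambda_c(B)\},$$

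where $1-\lambda$ is the rate of readout noise. The theorem also holds for readouts with quantum outputs, so it covers decoherence.

The proof has two parts. A product of logical operators contains a ground-space projector between its factors, and the gap lets us approximate this projector using very short time evolutions. We then show that such an evolution can be simulated exactly at the price of a small reduction in noise. The first part adapts the Chebyshev filters of [11]. The second rests on an operator version of Dobrushin's induction for polymer models [12].

We next apply the result to anyons, assuming the standard description of punctured ground spaces and a learning cost uniform in the number of punctures. Theorem 2 states that, for any single-site measurement with nonzero readout noise, the learnable anyons generate a *Tannakian* category, meaning $\mathrm{Rep}(\Gamma)$ for a finite group $\Gamma$. The electric charges of a finite gauge theory, as studied in [6], thus exhibit the only kind of fusion structure that such measurements can reveal.

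These results do not contain the sharp inequalities of [6], which hold at fixed parameters and without a gap. We assume a gap and finitely many outcomes per site, and Theorem 1 requires an arbitrarily small improvement of the readout.

In Sec. 2, we define the learning cost. In Sec. 3, we derive the product theorem, and Sec. 4 gives examples. Sec. 5 treats anyons, and Sec. 6 lists open questions. The appendices contain the technical proofs.

## 2 From local measurements to learning costs

### 2.1 Gapped codes and noisy readout

Consider a finite set $\Lambda$ of $q$-level sites and a Hamiltonian $H=\sum_jh_j$ with $\|h_j\|\le1$. Each term acts on at most $w$ sites, and each site belongs to at most $w$ terms. With $E_0$ the lowest eigenvalue, we assume

$$\operatorname{spec}(H-E_0)\subset[0,\eta]\cup[\gamma,\infty),\qquad 0\le\eta<\gamma\le1. \tag{1}$$

Let $\Pi$ project onto the lower band. Its range is the code space, and operators on this range are logical operators. An exactly degenerate ground space has $\eta=0$.

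A *readout* is a channel $M$ from one site to a $p$-level output. It is *informationally complete* if it is injective as a linear map. It is a *measurement* if

$$M(\rho)=\sum_{m=1}^p\operatorname{Tr}(E_m\rho)\,|m\rangle\langle m|.$$

The effects $E_m$ need not commute. Readout noise is described by

$$D_\lambda(x)=\lambda x+(1-\lambda)\frac{\operatorname{Tr}x}{p}\,\mathbb I,\qquad D_\lambda D_{\lambda'}=D_{\lambda\lambda'}.$$

Each outcome is thus replaced, without warning, by a random one with probability $1-\lambda$. We call $\lambda$ the *visibility*. We use the same symbol for a single-site map and its tensor power over $\Lambda$.

### 2.2 Estimators and sample complexity

An *estimator* is an operator $f$ on all the outputs. The logical operator that it estimates is

$$\mathcal E_\lambda(f):=\Pi\,M^*D_\lambda(f)\,\Pi,$$

where $M^*$ is the adjoint of $M$. For a measurement, only the diagonal of $f$ matters, so $f$ is a function of the record $\mathbf m$. We define the cost of a logical operator $A$ by

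$$\kappa_\lambda(A;\delta):=\inf\{\|f\|:\ \|A-\mathcal E_\lambda(f)\|\le\delta\}. \tag{2}$$

It is nonincreasing in $\lambda$.

Consider a sequence of systems with fixed $M,w,\gamma$ and with $\eta\to0$. A bounded sequence of logical operators $A$ is *learnable at visibility $\lambda$* if, for every $\delta>0$, its cost is eventually bounded. The threshold $\lambda_c(A)$ is the infimum of such $\lambda$, and equals $1$ if there is none.

This definition is equivalent to bounded sample complexity, by a standard duality argument (compare [13]). Take $A$ Hermitian with $\|A\|\le1$. Averaging $f$ over $O(\kappa^2/\delta^2)$ records estimates $\operatorname{Tr}\rho A$ to accuracy $2\delta$.

Conversely, suppose that some procedure using $S$ records achieves accuracy $\delta$ with probability $2/3$ for every code state. Write $\mathcal N=D_\lambda M$. Two code states whose expectations differ by more than $2\delta$ can then be distinguished, so $\|\mathcal N(\rho-\rho')\|_1\ge2/(3S)$ for such a pair. Hence every pair satisfies

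$$|\operatorname{Tr}A(\rho-\rho')|\le2\delta+3S\|\mathcal N(\rho-\rho')\|_1 .$$

Let $X$ be a Hermitian logical operator with $\|X\|_1\le1$. Subtracting $\operatorname{Tr}X$ times a code state gives $|\operatorname{Tr}AX|\le2\delta+(6S+1)\|\mathcal N(X)\|_1$. The minimax theorem then yields $\kappa_\lambda(A;2\delta)\le6S+1$.

## 3 Products of learnable observables

Let $M$ be informationally complete and let $0<\lambda<\lambda'\le1$. We want to express $\mathcal E_\lambda(f)\mathcal E_\lambda(g)$ in terms of $\mathcal E_{\lambda'}$. The channel $D_{\lambda'}M$ is again injective. Replacing $M$ by this channel and $\lambda$ by $\lambda/\lambda'$, we may assume that $\lambda'=1$. We set $\mu=\sqrt\lambda$.

### 3.1 The dilated Hamiltonian

Choose a Stinespring isometry $V$ for $D_\mu M$. It maps a site into the tensor product of its output $O$ and an environment $E$. Define

$$K(x):=D_\mu(x)\otimes\mathbb I_E,\qquad\text{so that}\qquad V^\dagger K(x)V=M^*D_\lambda(x). \tag{3}$$

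Let $\tilde h_j$ be $h_j$ conjugated by the isometries on its support, and let $P_x=V_xV_x^\dagger$ for each site $x$. On the dilated system we introduce

$$\tilde H:=\sum_j\tilde h_j+(w+1)\sum_{x\in\Lambda}(\mathbb I-P_x)-E_0 .$$

Every $P_x$ commutes with every term. On the sector where all $P_x=1$, the operator $\tilde H$ is a copy of $H-E_0$. If $P_x=0$ at exactly $s\ge1$ sites, at most $ws$ of the terms $\tilde h_j$ are switched off. The energy is then at least $-ws+(w+1)s\ge1$.

Thus $\tilde H$ has spectrum as in (1), with low-energy projector $\tilde\Pi=V\Pi V^\dagger$. From (3),

$$\mathcal E_\lambda(f)\,\mathcal E_\lambda(g)=\Pi V^\dagger K(f)\,\tilde\Pi\,K(g)V\Pi. \tag{4}$$

### 3.2 Simulation of a short-time correlator

For $0<\epsilon<1$, let $R$ depolarize the environment of a site:

$$R(Y):=\epsilon Y+(1-\epsilon)\,\tau(Y)\otimes\mathbb I_E .$$

Here $\tau$ is the normalized partial trace over $E$. The map $R$ is invertible, and its tensor power satisfies

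$$RK=K,\qquad R\big(K(f)\,Y\big)=K(f)\,R(Y). \tag{5}$$

**Lemma 1.** *For some $\epsilon\in(0,1)$ depending only on $M$ and $\mu$, there is a unital completely positive single-site map $\Xi$ with $V^\dagger R(Y)V=M^*\Xi(Y)$.*

*Proof.* Since $M$ is injective, $M^*$ is surjective. It has a unital, Hermiticity-preserving right inverse $J$, obtained by choosing Hermitian preimages of a Hermitian basis that contains $\mathbb I$. The map

$$\Xi(Y):=\epsilon\,J(V^\dagger YV)+(1-\epsilon)\,D_\mu\tau(Y)$$

is unital and satisfies the required identity. The Choi matrix of $D_\mu\tau$ is positive definite because $\mu<1$. Hence $\Xi$ is completely positive for small $\epsilon$. ∎

We fix this $\epsilon$ and write $U_t(Y)=e^{-it\tilde H}Ye^{it\tilde H}$. The inverse of $R$ is not a positive map, and the norm of its tensor power can grow exponentially with $|\Lambda|$. The key fact is that the noise in $K$ compensates for it at short times.

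**Lemma 2.** *There is $t_0\in(0,1]$, depending only on $M,\mu,w$, such that $\Theta_t:=R^{-1}U_tK$ is unital and completely positive for all $|t|\le t_0$.*

We prove this in Appendix A. Equation (5) gives

$$K(f)\,U_tK(g)=K(f)\,R\,\Theta_t(g)=R\big(K(f)\,\Theta_t(g)\big).$$

Applying Lemma 1 at every site, we obtain the exact identity

$$\boxed{\Pi V^\dagger K(f)\,e^{-it\tilde H}K(g)\,e^{it\tilde H}V\Pi=\mathcal E_1(z_t),\qquad z_t:=\Xi\big(K(f)\,\Theta_t(g)\big).} \tag{6}$$

Unital completely positive maps are contractions. Therefore $\|z_t\|\le\|f\|\|g\|$ for $|t|\le t_0$, at every system size.

### 3.3 Hierarchy of learning thresholds

It remains to recover the projector in (4) from the short times available in (6). For a complex measure $\nu$, write $\hat\nu(E)=\int e^{-itE}d\nu(t)$, and let $\|\nu\|$ be its total variation. Appendix B constructs the following filters.

**Lemma 3.** *Let $t_0,\gamma\in(0,1]$.*

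*(a) For every integer $n\ge1$, there is a measure $\nu$ on $[-t_0,t_0]$ with $\|\nu\|\le6^n$, $\hat\nu(0)=1$, and $|\hat\nu(E)|\le2^{1-\sqrt{\gamma t_0n/7}}$ for all $E\ge\gamma$.*

*(b) For every $\delta\in(0,1)$, there is a measure $\nu$ on $[-t_0,t_0]$ with $\|\nu\|\le\delta^{-\pi/t_0}$ and $|\hat\nu(E)-\mathbf 1_{E=0}|\le\delta$ for all integers $E\ge0$.*

Let $\|f\|,\|g\|\le1$, and set $z=\int z_t\,d\nu(t)$ with $\nu$ from (a). Then $\|z\|\le\|\nu\|$. Dropping the factor $e^{it\tilde H}$ in (6) changes the integral by at most $\|\nu\|\eta$. The result is the right-hand side of (4) with $\hat\nu(\tilde H)$ in place of $\tilde\Pi$. On the lower band $|\hat\nu-1|\le\|\nu\|\eta$, and above the gap Lemma 3 applies.

If the $h_j$ are commuting projectors, $\tilde H$ has integer spectrum and we can use (b). We have proved the following.

> **Theorem 1 (Product theorem).** Let $M$ be an informationally complete readout, and let $0<\lambda<\lambda'\le1$. There is $t_0\in(0,1]$, depending only on $M,\lambda,\lambda',w$, with the following property. For every Hamiltonian as in Sec. 2.1, all estimators $f,g$ of norm at most one, and every integer $n\ge1$, there is an estimator $z$ such that
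> $$\boxed{\|z\|\le6^n,\qquad\big\|\mathcal E_\lambda(f)\mathcal E_\lambda(g)-\mathcal E_{\lambda'}(z)\big\|\le2^{1-\sqrt{\gamma t_0n/7}}+2\cdot6^n\eta .} \tag{7}$$
> If the $h_j$ are commuting projectors, any error $\delta\in(0,1)$ can be achieved with $\|z\|\le\delta^{-\pi/t_0}$.

Suppose now that $A$ and $B$ are learnable at visibility $\lambda$. Choose estimators with bias $\delta$ and norms at most $b$. Then $\mathcal E_\lambda(f)\mathcal E_\lambda(g)=AB+O(\delta)$. Fix $n$ so that $b^2$ times the first error term in (7) is below $\delta$. The second term vanishes as $\eta\to0$. Hence $AB$ is learnable at every $\lambda'>\lambda$. Sums and adjoints are immediate from (2), and we obtain the following.

**Corollary 1.** *For an informationally complete readout and a sequence of systems as in Sec. 2.2,*

$$\boxed{\lambda_c(AB)\le\max\{\lambda_c(A),\lambda_c(B)\}.}$$

*For each $s\in[0,1]$, the bounded sequences with $\lambda_c\le s$ form a unital $*$-algebra.*

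For example, any two Pauli operators of a logical qubit generate the third. The two largest of $\lambda_c(\bar X)$, $\lambda_c(\bar Y)$, $\lambda_c(\bar Z)$ must therefore coincide.

## 4 Examples of codes

### 4.1 Stabilizer codes

Consider a qubit stabilizer code with generators of bounded weight and degree, including fracton codes and quantum LDPC codes. Let $M$ measure $X$, $Y$ or $Z$ uniformly at random, and let $E_{\mathbf m}$ be the effect of the noisy record. Define a probability $p_{\mathbf m}$ and a posterior logical state $\omega_{\mathbf m}$ by

$$p_{\mathbf m}\,\omega_{\mathbf m}(A)=\frac{\operatorname{Tr}(A\,\Pi E_{\mathbf m}\Pi)}{\operatorname{Tr}\Pi}.$$

The analogue of the Edwards–Anderson correlator used in [6] is

$$Q_\lambda(A):=\sum_{\mathbf m}p_{\mathbf m}|\omega_{\mathbf m}(A)|^2 .$$

Let $A$ be a logical Pauli operator and take $f(\mathbf m)=\omega_{\mathbf m}(A)$. Conjugation by a Pauli string permutes the effects, so $\mathcal E_\lambda(f)$ transforms like $A$ under all logical Pauli operators. It follows that $\mathcal E_\lambda(f)=Q_\lambda(A)A$.

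Construct $g$ from a second logical Pauli operator $B$ in the same way, and apply Theorem 1 with $\delta=Q_\lambda(A)Q_\lambda(B)/2$. The normalized trace of $(AB)^\dagger\mathcal E_{\lambda'}(z)$ has modulus at least $\delta$. By the Cauchy–Schwarz inequality, this modulus is at most $\|z\|\sqrt{Q_{\lambda'}(AB)}$. Therefore

$$Q_{\lambda'}(AB)\ge\Big[\tfrac12\,Q_\lambda(A)\,Q_\lambda(B)\Big]^{2+2\pi/t_0}.$$

This holds at every system size, even if $A$ and $B$ anticommute. Open strings are included, since they become logical operators once the stabilizers at their endpoints are removed.

### 4.2 Role of the assumptions

Informational completeness cannot be dropped. For one qubit with $H=0$, measuring $X$ or $Z$ at random reveals nothing about $Y$.

The conclusion also fails for general subspaces. On $3N$ qubits, consider

$$|a,b\rangle=\tfrac1{\sqrt2}\big(|0^N\rangle|a^N\rangle|P_b\rangle+|1^N\rangle|P_a\rangle|b^N\rangle\big),\qquad a,b\in\{0,1\},$$

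where $|P_b\rangle$ is the uniform superposition of strings of parity $b$. With the measurement of Sec. 4.1, majority votes identify the branch and the bit repeated in that branch. Hence $(-1)^a$ and $(-1)^b$ both have $\lambda_c=0$.

On the other hand, $\sum_{a,b}(-1)^{a+b}|a,b\rangle\langle a,b|$ is a sum of boundedly many terms. Each contains a factor $|0^N\rangle\langle1^N|$ or $|{+}^N\rangle\langle{-}^N|$, or an adjoint of one of these. Its image under $D_\lambda M$ therefore has trace norm $O(\lambda^N)$, and $(-1)^{a+b}$ has $\lambda_c=1$. By Corollary 1, this subspace is not the ground space of any uniformly gapped Hamiltonian of bounded degree.

## 5 Learning problem for general anyons

### 5.1 Punctured models and string operators

Let $\mathcal C$ be a unitary modular category with braiding $\sigma$, twists $\theta_a$ and quantum dimensions $d_a$. We suppress associators. Let $X$ be an object containing every anyon.

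A *punctured model* is a family of Hamiltonians $H_{N,L}$ as in Sec. 2.1, with common $q,w,\gamma$. We require that $\eta\to0$ as $L\to\infty$ at fixed $N$, and that the code space be unitarily identified with

$$\operatorname{Hom}\big(\mathbf 1,X^{\otimes(N+1)}\big). \tag{8}$$

Physically, there are $N+1$ punctures at mutual distances at least $L$ on a sphere. The last puncture only balances the total charge, and $\operatorname{End}(X^{\otimes N})$ acts on the others. Equation (8) is the standard description of punctured quantum doubles, where $X=\bigoplus_ad_a\,a$ [1], and of punctured string-nets [14]. We take it as the hypothesis of this section.

Put $Y=X^{\otimes k}$ for some $k\ge1$. Morphisms $\alpha:Y\to Y\otimes P$ and $\beta:P\otimes Y\to Y$ define a *string operator of type $P$*,

$$W(\alpha,\beta):=(1_Y\otimes\beta)(\alpha\otimes1_Y)\in\operatorname{End}(Y\otimes Y).$$

Let $\operatorname{tr}$ be the categorical trace, normalized by $\operatorname{tr}1=1$. We say that $T\in\operatorname{End}(Y\otimes Y)$ *carries* the anyon $c$ if $\operatorname{tr}(W^\dagger T)\ne0$ for some string operator $W$ of type $c$.

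Let $I<J$ be disjoint blocks of $k$ consecutive punctures. We define $T_{IJ}$ by braiding $I$ in front of the intervening punctures, applying $T$, and braiding back.

**Definition.** The operator $T$ is *learnable at long distances* at visibility $\lambda$ if, for every $\delta>0$, there is a constant $b$ with the following property: for every $N$ and all $I<J$, we have $\kappa_\lambda(T_{IJ};\delta)\le b$ for all sufficiently large $L$. An anyon is *learnable* at visibility $\lambda$ if it is carried by such a $T$, for some $k$.

A single operator with a nonzero component of type $c$ suffices, and its endpoints may be dressed arbitrarily. The uniformity of $b$ expresses long-range order. The cost depends neither on the length of the string nor on the number of distant punctures.

### 5.2 Closure under fusion

**Lemma 4.** *Let $M$ be informationally complete. If $a$ and $a'$ are learnable at visibility $\lambda$, then $\bar a$ and every anyon $c\subset a\otimes a'$ are learnable at every $\lambda'>\lambda$.*

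*Proof.* Bending two legs turns $T$ into a morphism $\hat T:\bar Y\otimes Y\to Y\otimes\bar Y$. This bijection preserves the trace inner product. It sends $W(\alpha,\beta)$ to the composite $\hat\beta\hat\alpha$, which factors through $P$. Consequently every $T$ is a string operator of some possibly nonsimple type, and $T$ carries $c$ exactly when $c$ occurs in the image of $\hat T$.

If $T$ carries $a$, then $T^\dagger$ carries $\bar a$ and has the same cost.

Now let $T\in\operatorname{End}(Y\otimes Y)$ carry $a$, and let $T'\in\operatorname{End}(Y'\otimes Y')$ carry $a'$, both learnable at visibility $\lambda$. On $Y\otimes Y'\otimes Y'\otimes Y$, form the nested product $T''=T_{14}T'_{23}$. Writing both factors as string operators and using naturality of the braiding gives

$$\hat T''=\big(\sigma_{Y\otimes\bar Y,\,Y'}\otimes1\big)\,\big(\hat T\otimes\hat T'\big)\,\big(\sigma^{-1}_{\bar Y\otimes Y,\,\bar Y'}\otimes1\big).$$

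The outer factors are invertible. The image of $\hat T''$ therefore contains $a\otimes a'$, so $T''$ carries every $c\subset a\otimes a'$.

Split two blocks as $I=I_1I_2$ and $J=J_1J_2$, according to the four tensor factors. Then $T''_{IJ}=T_{I_1J_2}T'_{I_2J_1}$. The constants in Theorem 1 do not depend on $N$ or $L$. The argument leading to Corollary 1 thus shows that $T''$ is learnable at long distances at visibility $\lambda'$. ∎

### 5.3 Statistics of learnable anyons

A classical record imposes a second constraint. For fermions it is related to the limits on joint measurements of Majorana operators [15]. We use a Ramsey argument modeled on the passage to spreadable sequences in de Finetti theory (compare [16]).

**Lemma 5.** *If $M$ is a measurement and $c$ is learnable at some visibility, then $\theta_c=1$.*

*Proof.* Let $T$ be learnable at long distances and carry $c$. Choose $\alpha,\beta$ of norm at most one such that $W=W(\alpha,\beta)$ has type $c$ and $|\operatorname{tr}(W^\dagger T)|=2s>0$. Take $N=nk$, and label the $n$ consecutive blocks by $i=1,\dots,n$.

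*Step 1: some posterior state has long-range order.* The code space is

$$\bigoplus_a\operatorname{Hom}(a,X^{\otimes N})\otimes\operatorname{Hom}(\bar a,X),$$

and all the second factors are nonzero. There is therefore a density matrix $\rho$, scalar on each summand, that commutes with $\operatorname{End}(X^{\otimes N})$ and restricts to $\operatorname{tr}$ on it. Define probabilities and states by

$$p_{\mathbf m}\,\omega_{\mathbf m}(A)=\operatorname{Tr}\big(A\,\rho^{1/2}\,\Pi E_{\mathbf m}\Pi\,\rho^{1/2}\big).$$

Let $b$ be the constant for $\delta=s$, enlarged slightly so that estimators of norm at most $b$ exist. For large $L$ and every $i<n$,

$$2s=|\operatorname{tr}(W_{in}^\dagger T_{in})|\le s+b\sum_{\mathbf m}p_{\mathbf m}|\omega_{\mathbf m}(W_{in})| .$$

Put $s_0=s/2b$, which is independent of $n$. For some record, the average of $|\omega_{\mathbf m}(W_{in})|$ over $i<n$ is at least $2s_0$. Call this state $\omega$. Then $|\omega(W_{in})|\ge s_0$ for at least $s_0(n-1)$ indices $i$.

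*Step 2: an exchange relation.* Let $\psi_i(\alpha):Y^{\otimes n}\to Y^{\otimes n}\otimes c$ apply $\alpha$ to block $i$ and braid the emitted anyon to the far right, in front of the later blocks. With $\alpha'=\sigma_{c,Y}\beta^\dagger$, we have $W_{in}=\psi_n(\alpha')^\dagger\psi_i(\alpha)$.

Let $r:\mathbf 1\to\bar c\otimes c$ and $\bar r:\mathbf 1\to c\otimes\bar c$ be standard duality morphisms. They obey

$$(\bar r^\dagger\otimes1_c)(1_c\otimes r)=1_c,\qquad\sigma_{\bar c,c}^{-1}\,\bar r=\theta_c\,r .$$

Define $\tilde\alpha=(\alpha^\dagger\otimes1_{\bar c})(1_Y\otimes\bar r)$, which emits $\bar c$. We claim that

$$\psi_i(\tilde\alpha)^\dagger\psi_j(\tilde\alpha)=\theta_c\,\psi_j(\alpha)^\dagger\psi_i(\alpha)\qquad(i<j). \tag{9}$$

Let $Z=Y^{\otimes(j-i)}$ denote blocks $i+1,\dots,j$. Omitting identity factors, the left-hand side is $\tilde\alpha_i^\dagger\,\sigma^{-1}_{\bar c,Z}\,\tilde\alpha_j$. Slide the crossing past $\alpha_j^\dagger$ and use $\sigma_{\bar c,c}^{-1}\bar r=\theta_cr$. This gives

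$$\sigma^{-1}_{\bar c,Z}\,\tilde\alpha_j=\theta_c\,\big(1_{\bar c}\otimes\alpha_j^\dagger\sigma_{c,Z}\big)(r\otimes1_Z).$$

Applying $\tilde\alpha_i^\dagger$ and the zigzag identity gives $\theta_c\,\alpha_j^\dagger\sigma_{c,Z}\,\alpha_i$, which is the right-hand side of (9).

*Step 3: positivity.* Equip the morphism spaces with the positive semidefinite form $\langle u,v\rangle=\omega(u^\dagger v)$. Set $v_i=\psi_i(\alpha)$, $\tilde v_i=\psi_i(\tilde\alpha)$ and $y=\psi_n(\alpha')$. Their norms are at most $1$, $\sqrt{d_c}$ and $1$, respectively. By (9),

$$\langle\tilde v_i,\tilde v_j\rangle=\theta_c\langle v_j,v_i\rangle\qquad(i<j).$$

Multiplying $v_i$ and $\tilde v_i$ by opposite phases preserves this relation. We may thus assume $\langle y,v_i\rangle\ge s_0$ for the indices found in Step 1.

Fix $\ell$. For large $n$, Ramsey's theorem gives $2\ell$ of these indices and a number $\xi$ such that $|\langle v_j,v_i\rangle-\xi|\le1/\ell$ whenever $i<j$ are among them. Let $u_1$ and $u_2$ be the averages of the first and last $\ell$ of the corresponding vectors $v_i$. Up to errors $O(1/\ell)$,

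$$\|u_1\|^2=\|u_2\|^2=\operatorname{Re}\xi,\qquad\langle u_2,u_1\rangle=\xi .$$

Also $\|u_1\|\ge\langle y,u_1\rangle\ge s_0$. The Cauchy–Schwarz inequality gives

$$s_0^2-O(1/\ell)\le|\xi|\le\operatorname{Re}\xi+O(1/\ell).$$

The same argument for the $\tilde v_i$ gives $|\xi|\le\operatorname{Re}(\theta_c\xi)+O(1/\ell)$. Let $\ell\to\infty$ along a subsequence on which $\xi$ converges. Its limit is positive and remains positive after multiplication by $\theta_c$. Hence $\theta_c=1$. ∎

We can now remove informational completeness. Let $M$ be any measurement with visibility $\lambda<1$, and choose $\lambda<\lambda_0<1$. Let $M'$ perform $M$ with probability $\lambda_0$ and a fixed informationally complete measurement otherwise, recording the choice. Then $M'$ is informationally complete.

We simulate $D_\lambda M$ from $M'$ as follows. If $M$ was performed, keep its outcome with probability $\lambda/\lambda_0$. In all other cases, output a uniformly random outcome. This stochastic matrix has strictly positive entries, so it factors through $D_{\lambda_1}$ for some $\lambda_1<1$. Every anyon learnable from $M$ at visibility $\lambda$ is therefore learnable from $M'$ at visibility $\lambda_1$.

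By Lemma 4, the anyons learnable from $M'$ at some visibility below one form a fusion subcategory. By Lemma 5, all its twists are trivial. The balancing identity

$$\sigma_{a',a}\,\sigma_{a,a'}=\theta_{a\otimes a'}\,(\theta_a\otimes\theta_{a'})^{-1}$$

shows that it is symmetric. A unitary symmetric fusion category with trivial twists is equivalent to $\mathrm{Rep}(\Gamma)$ for a finite group $\Gamma$ [17], and the same applies to each of its fusion subcategories. This proves the following.

> **Theorem 2 (Learnable anyons).** Consider a punctured model for a unitary modular category $\mathcal C$, with learnability defined as in Sec. 5.1.
>
> (a) For any finite-outcome single-site measurement and any visibility $\lambda<1$, the learnable anyons generate a subcategory equivalent to $\mathrm{Rep}(\Gamma)$ for a finite group $\Gamma$. They are bosons of integer quantum dimension with trivial mutual braiding.
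>
> (b) For any informationally complete readout, classical or quantum, and any $s\in[0,1)$, the anyons learnable at every $\lambda>s$ form a fusion subcategory. If the readout is a measurement, this subcategory is Tannakian.

Every finite group occurs in (a). Appendix C shows that measuring the quantum double $D(G)$ in the group basis, at sufficiently low noise, makes all electric charges learnable. No other anyon braids trivially with all of them, so the learnable category is exactly $\mathrm{Rep}(G)$.

### 5.4 Examples

In these examples, the measurement is arbitrary and $\lambda<1$.

**Doubled Fibonacci model.** The nontrivial anyons $\tau$, $\bar\tau$ and $\tau\bar\tau$ have irrational dimensions, so none is learnable. The case of $\tau\bar\tau$ is the significant one. It is a boson, and a Hamiltonian perturbation can condense the algebra $\mathbf 1\oplus\tau\bar\tau$ [18]. Lemma 5 alone does not exclude it. However, its square contains $\tau$, so Lemma 4 does.

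**$G=S_3$.** Denote the electric charges by $A,B,C$ as in [6]. Let $D$ and $F$ be the pure fluxes of the transpositions and the three-cycles. These five anyons are the only bosons. Both $D\otimes D$ and $C\otimes F$ contain dyons with twists $e^{\pm2\pi i/3}$ [19]. The learnable anyons must therefore generate one of

$$\{A\},\qquad\{A,B\},\qquad\{A,B,C\},\qquad\{A,B,F\}.$$

The flux $D$ is never learnable, although it belongs to the condensable algebra $A\oplus C\oplus D$ [19].

**Non-Abelian simple $G$.** If an anyon of $D(G)$ has trivial monodromy with itself, the elements of its flux class commute pairwise. They then generate an Abelian normal subgroup, which must be trivial. Hence no magnetic or dyonic anyon is learnable. Moreover, every nontrivial irreducible representation generates $\mathrm{Rep}(G)$. For an informationally complete measurement, all nontrivial electric charges thus share one threshold.

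## 6 Outlook

We have shown that, in a gapped code, an arbitrarily small reduction of readout noise suffices to multiply estimators from an informationally complete readout. For anyons, this closure property combines with the classical nature of a measurement record to leave only the fusion structure of finite group representations.

Several questions are left open. We do not know whether the strict inequality $\lambda'>\lambda$ is needed for learnability of the product. Our constants depend on the number of outcomes, so continuous Gaussian records require a separate argument. It would also be useful to derive uniformity in the number of punctures from a two-point condition, and to decide whether every Tannakian subcategory of a given $\mathcal C$ can be realized. Finally, the theorems concern sample complexity and give no efficient algorithm for computing the estimators.

## Appendix A: Proof of Lemma 2

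Unitality is clear. We expand the Choi matrix of $\Theta_t$ in polymers and prove positivity by the induction of [12], with operator-valued weights. A related use of cluster expansions to prove positivity appears in [20].

Apart from a constant, $\tilde H$ is a sum of terms of norm at most $w+1$. Each acts on at most $w$ sites, and each site belongs to at most $w+1$ of them. Let $\mathcal L_j$ be $-i$ times the commutator with the $j$th term. For a set $C$ of terms, define

$$\mathcal U_C:=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\exp\Big(t\sum_{j\in C'}\mathcal L_j\Big).$$

This map collects the words in the Taylor series of $U_t$ that use exactly the terms in $C$. Hence

$$U_t=\sum_C\mathcal U_C,\qquad\|\mathcal U_C\|\le\chi^{|C|},\qquad\chi:=e^{2(w+1)|t|}-1 .$$

Each $\mathcal U_C$ preserves Hermiticity and factorizes over the connected components of $C$, where two terms are adjacent if their supports meet. A *polymer* is a nonempty connected set $C$. We write $S_C$ for its support.

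Since $R^{-1}K=K$, the map $\Theta_t$ is a sum over families of polymers with disjoint supports. Each polymer contributes $\Phi_C=R^{-1}\mathcal U_CK$ on $S_C$, and each uncovered site contributes $K$.

The single-site Choi matrix $J_K$ of $K$ satisfies $J_K\ge(1-\mu)\mathbb I/p$. Conjugate the Choi matrix of $\Theta_t$ by $J_K^{-1/2}$ at every site. The result is $Z(\Lambda)$, where

$$Z(S):=\sum_{\mathcal F}\ \prod_{C\in\mathcal F}\zeta_C .$$

The sum runs over families $\mathcal F$ of polymers with disjoint supports contained in $S$, including the empty family. The weight $\zeta_C$ is the conjugated Choi matrix of $\Phi_C$. It is Hermitian and acts only on $S_C$.

On one site, $R^{-1}$ has completely bounded norm at most $2/\epsilon$. The Choi matrix of $\Phi_C$ has norm at most $p^{2|S_C|}\|\Phi_C\|$. Thus

$$\|\zeta_C\|\le b_0^{|S_C|}\chi^{|C|},\qquad b_0:=\frac{2p^3}{\epsilon(1-\mu)} .$$

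We have $|S_C|\le w|C|$. At most $(w+1)[e\,w(w+1)]^\ell$ polymers of size $\ell$ contain a given site. We can therefore choose $t_0\in(0,1]$, independently of $\Lambda$, such that

$$\sum_{C:\ x\in S_C}2^{|S_C|}\|\zeta_C\|\le1\qquad\text{for all }x\text{ and }|t|\le t_0. \tag{10}$$

We claim that $Z(S)\ge\frac12Z(S\setminus x)\ge0$ for every $x\in S$. We use induction on $|S|$, starting from $Z(\emptyset)=\mathbb I$. Separating the polymer that covers $x$ gives

$$Z(S)=Z(S\setminus x)+\sum_{C:\ x\in S_C\subseteq S}\zeta_C\,Z(S\setminus S_C).$$

The two factors in each summand act on disjoint sites, and the second is positive by induction. Applying the induction hypothesis $|S_C|-1$ times, we find

$$\zeta_C\,Z(S\setminus S_C)\ \ge\ -\|\zeta_C\|\,Z(S\setminus S_C)\ \ge\ -2^{|S_C|-1}\|\zeta_C\|\,Z(S\setminus x).$$

Equation (10) completes the induction. Hence $Z(\Lambda)\ge0$, and $\Theta_t$ is completely positive. ∎

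## Appendix B: Proof of Lemma 3

**(a)** Put $t_1=t_0/7n$ and $\beta_0=\gamma t_1/2$. With $T_n$ the Chebyshev polynomial, define

$$\hat\nu(E):=\frac{T_n(1+\beta_0-\sin t_1E)}{T_n(1+\beta_0)}\left(\frac{\sin t_1E}{t_1E}\right)^{6n}.$$

The first factor is a trigonometric polynomial with frequencies in $[-nt_1,nt_1]$. The second is the Fourier transform of a probability measure on $[-6nt_1,6nt_1]$. Thus $\nu$ is supported in $[-t_0,t_0]$, and $\hat\nu(0)=1$.

Let $a_n$ be the sum of the moduli of the Fourier coefficients of $T_n(1+\beta_0-\sin t_1E)$. We have $a_0=1$ and $a_1\le5/2$, and the Chebyshev recursion gives $a_{n+1}\le5a_n+a_{n-1}$. Hence $\|\nu\|\le a_n\le6^n$.

For $\gamma\le E\le\pi/2t_1$, we have $\beta_0\le\sin t_1E\le1$. The argument of $T_n$ then lies in $[0,1]$, so

$$|\hat\nu(E)|\le\frac1{T_n(1+\beta_0)}\le2\big(1+\sqrt{2\beta_0}\big)^{-n}\le2^{1-\sqrt{\gamma t_0n/7}} .$$

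For $E\ge\pi/2t_1$, we have $|\hat\nu(E)|\le6^n(2/\pi)^{6n}\le2^{-n}$, which is smaller.

**(b)** We use the classical construction behind Carleman's formula [21]. Let $u$ be an outer function on the unit disc with

$$|u(e^{-it})|=\begin{cases}\delta^{-(\pi-t_0)/t_0},&|t|\le t_0,\\ \delta,&t_0<|t|\le\pi.\end{cases}$$

The mean of $\log|u|$ on the circle is zero, so we may normalize $u(0)=1$. For integers $E\ge0$, Cauchy's formula gives

$$\int_{-\pi}^{\pi}u(e^{-it})\,e^{-itE}\,\frac{dt}{2\pi}=\mathbf 1_{E=0}.$$

Take $\nu$ to be the restriction of $u(e^{-it})\,dt/2\pi$ to $[-t_0,t_0]$. The discarded part has total variation at most $\delta$, and $\|\nu\|\le\delta^{-\pi/t_0}$. ∎

## Appendix C: Learnability of electric charges

We adapt the Peierls argument familiar from decoding and group synchronization [2,22]. Consider $D(G)$ with punctures at spacing $L$ along a line in a square-lattice region of the sphere. Each puncture consists of a vertex and an adjacent plaquette. Every edge is measured in the group basis with visibility $\lambda$.

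Join punctures $i$ and $j$ by a path passing in front of the intervening ones. Enclose the path in a disc-shaped strip $\Omega$ of size $O(NL^2)$ that contains no other puncture and whose boundary is at distance of order $L$ from the path.

Code states are supported on edge configurations $u$ that are flat in $\Omega$ except at the two punctures. Call such configurations *admissible*. Let $y(u)\in G^3$ list the holonomy of the path and the two based fluxes. Admissible configurations on $\Omega$ with the same $y$ differ by a gauge transformation that is trivial at the two endpoints.

Let $\hat u$ be an admissible configuration closest to the record in Hamming distance on $\Omega$, with ties broken uniformly. This rule and the noise are gauge covariant. The law of $y(\hat u)$ therefore depends only on $y(u)$, through a stochastic matrix $\mathsf P$.

Divide the edges where $\hat u\ne u$ into components, with two edges adjacent if they share a plaquette. Exchanging $u$ and $\hat u$ on any component preserves admissibility. By minimality, at least half the edges of each component have a wrong outcome. A given set of $\ell$ edges is thus a component with probability at most $(2\sqrt{1-\lambda})^\ell$.

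Let $C$ be a sufficiently large lattice constant. A component of size $\ell<L/C$ that is farther than $C\ell$ from both punctures does not affect $y$, since the path can be deformed around it. Counting the remaining components gives

$$\Pr[y(\hat u)\ne y(u)]\le\sum_{\ell\ge1}C'\ell^2\big(C'\sqrt{1-\lambda}\big)^\ell+|\Omega|\sum_{\ell\ge L/C}\big(C'\sqrt{1-\lambda}\big)^\ell$$

for another lattice constant $C'$. For $\lambda$ sufficiently close to one, independently of $N$, this is at most $1/4$ for all large $L$.

It follows that $\mathsf P$ is invertible with $\|\mathsf P^{-1}\|_{\infty\to\infty}\le2$. For any function $F$ on $G^3$, the estimator $(\mathsf P^{-1}F)(y(\hat u))$, averaged over ties, is unbiased for $F(y(u))$ and has norm at most $2\|F\|_\infty$.

Take $F$ to be a matrix element of the holonomy in an irreducible representation of $G$. This is an electric ribbon operator [1], that is, a nonzero string operator of the corresponding type. Every electric charge is therefore learnable. ∎
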